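# A direct proof of the i.i.d. representation for the copula density estimator under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabhi and Bouezmarni obtained a triangular i.i.d. representation for a local-linear estimator of the copula density when one variable is right censored. We give a short proof in which Bernstein's inequality replaces the strong representations of the Kaplan-Meier estimator and of the quantiles. We assume continuous distributions, a kernel of bounded variation and a copula density with two bounded derivatives. Interior and boundary points are covered, provided the censoring survival function stays away from zero around the range considered. This restriction is implicit in the original proof, and an example shows that it cannot be dropped. We also correct a sign in the influence function and obtain asymptotic normality for a wider range of bandwidths.

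**Key words:** Copula density; right censoring; local-linear kernel; i.i.d. representation; Bernstein's inequality

## 1 Introduction

A copula density describes the dependence between two variables once their margins are made uniform. To estimate it from censored data, one must first estimate both margins and the censoring distribution. The asymptotic theory has to control the effect of these preliminary estimates.

For complete data, kernel estimation of the copula density was studied by Gijbels & Mielniczuk (1990). Almost sure representations of the empirical copula are due to Stute (1984) and Segers (2012). It is known that estimating the margins does not change the limit law of kernel density estimators at interior points, see Fermanian (2005) and Geenens et al. (2017).

For right censored data, univariate kernel estimators were approximated by sums of independent variables in Diehl & Stute (1988) and Lo et al. (1989). Stute (1996) linearized the bivariate Kaplan-Meier integral, and Gribkova & Lopez (2015) obtained uniform rates for copula density estimators. Rabhi & Bouezmarni, cited below as RB, proposed a local-linear estimator, and Rabhi et al. (2025) is a later study of such estimators. The main result of RB, their Theorem 2, is a triangular i.i.d. representation with a normal limit. Its proof linearizes the bivariate distribution estimator, bounds its oscillations, linearizes the copula estimator, and then smooths. These steps rest on three strong representations (Bahadur, 1966; Lo & Singh, 1986; Lo et al., 1989) and two oscillation theorems (Stute, 1984; Meng et al., 1991).

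In this paper, we prove that theorem without these five results and without the intermediate representations. Let $h$ be the bandwidth and $\varepsilon=(n^{-1}\log n)^{1/2}$. The theorem allows a remainder of order $\varepsilon^{3/2}h^{-2}+h^2$, which is never smaller than $\varepsilon h^{-1/2}$. We observe that the whole effect of the preliminary estimates fits inside this remainder. It therefore only has to be bounded, and need not be linearized. We compare the estimator, and separately its claimed i.i.d. approximation, with the estimator that uses the true margins and the true censoring distribution. Comparison with such an ideal estimator is the idea behind the complete-data results above. Here we carry it out on small rectangles, using one concentration bound. Our statement makes explicit a tail condition on the censoring and corrects one sign, see Remark 1.

Section 2 defines the estimators and states the results. The appendix contains the proofs.

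## 2 Estimators and main results

Let $X,Y>0$ have joint distribution $F$, margins $F_1,F_2$ and copula $\mathbb C$. Let $C>0$ be a censoring time with distribution $G$. We observe i.i.d. copies $(Z_i,\delta_i,X_i)$ of $Z=\min(Y,C)$, $\delta=\mathrm I(Y\le C)$ and $X$. As in RB, $Y$ and $C$ are independent and $P[\delta=1|X,Y]=P[\delta=1|Y]$. Let $L$ be the distribution of $Z$, with upper endpoint $u_L$, and let $L_j(t)=P[Z\le t,\delta=j]$. We write $\overline Q=1-Q$ and $Q^{-1}(u)=\inf\{t\ge0:Q(t)\ge u\}$, with $\inf\emptyset=\infty$.

With $\widehat G$ the Kaplan-Meier estimator of $G$, put

$$\widehat F(x,y)=\frac1n\sum_{i=1}^n\frac{\delta_i\,\mathrm I(X_i\le x,Z_i\le y)}{1-\widehat G(Z_i^-)},\qquad \widehat{\mathbb C}(u,v)=\widehat F\big(\widehat F_1^{-1}(u),\widehat F_2^{-1}(v)\big),\tag{1}$$

where $\widehat F_1$ is the empirical distribution of the $X_i$ and $\widehat F_2=\widehat F(\infty,\cdot)$.

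Let $K$ be a symmetric density supported in $[-1,1]$, of bounded variation, and left-continuous at any jumps. For $h=h_n\to0$, the local-linear kernel of Lejeune & Sarda (1992) and Jones (1993) is

$$K_{x,h}(u)=K(u)\frac{a_2-a_1u}{a_0a_2-a_1^2},\qquad a_\ell=\int_{(x-1)/h}^{x/h}t^\ell K(t)\,\mathrm dt.\tag{2}$$

RB estimate the copula density $\mathfrak C$ by

$$\widehat{\mathfrak C}(x,y)=h^{-2}\iint_{[0,1]^2}K_{x,h}\Big(\frac{x-s}h\Big)K_{y,h}\Big(\frac{y-t}h\Big)\,\mathrm d\widehat{\mathbb C}(s,t).\tag{3}$$

We use the following conditions.

- **(A1)** $F_1$ and $F_2$ are continuous, and $G$ is continuous on $[0,u_L]$.
- **(A2)** $\mathfrak C$ has bounded first and second partial derivatives on $[0,1]^2$.
- **(A3)** Either $0<y_0<F_2(u_L)$, or $y_0=1$ and $G(F_2^{-1}(1))<1$.

To define the i.i.d. terms, let $w_i=\delta_i/\overline G(Z_i)$ and

$$m_{ji}(t)=\frac{\mathrm I(Z_i\le t,\delta_i=j)}{\overline L(Z_i)}-\int_0^{t\wedge Z_i}\frac{\mathrm dL_j}{\overline L^2},\qquad j=0,1,$$

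$$\chi_i(x,y)=w_i\,\mathrm I(X_i\le x,Z_i\le y)-F(x,y)+\iint_{s\le x,\,t\le y}m_{0i}(t)\,\mathrm dF(s,t).\tag{4}$$

Set $\chi_i^*=0$ outside $[0,1]^2$ and, on $[0,1]^2$,

$$\begin{aligned}\chi_i^*(u,v)={}&\chi_i\big(F_1^{-1}(u),F_2^{-1}(v)\big)-\big[\mathrm I(X_i\le F_1^{-1}(u))-u\big]\,\partial_1\mathbb C(u,v)\\&-(1-v)\,m_{1i}\big(F_2^{-1}(v)\big)\,\partial_2\mathbb C(u,v).\end{aligned}\tag{5}$$

The last two terms are the terms $\eta_i\,\partial F/\partial x-\xi_i\,\partial F/\partial y$ of RB, after the marginal densities are cancelled.

Write $\chi^*=n^{-1}\sum_i\chi_i^*$, $U_i=F_1(X_i)$ and $V_i=F_2(Z_i)$. The ideal estimator of the copula is

$$\mu_n(u,v)=\frac1n\sum_{i=1}^nw_i\,\mathrm I(U_i\le u,V_i\le v).$$

For $R=(u,u']\times(v,v']$, let $f(R)=f(u',v')-f(u,v')-f(u',v)+f(u,v)$. Finally, put

$$\varepsilon=(n^{-1}\log n)^{1/2},\qquad \rho_n=\varepsilon h^{-1/2}+(\varepsilon/h)^{3/2}+(\varepsilon/h)^2 .$$

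**Proposition 1** *Under (A1)–(A3), almost surely and uniformly over the rectangles $R\subset[0,1]\times[0,y_0]$ with sides at most $h$,*

$$\widehat{\mathbb C}(R)=\mu_n(R)+\mathcal O(h^2\rho_n),\qquad \chi^*(R)=\mu_n(R)-\mathbb C(R)+\mathcal O(h^2\rho_n).\tag{6}$$

Smoothing (6) gives Theorem 2 of RB.

**Theorem 1** *Assume (A1)–(A3), and let $(x,y)$ range over $[0,1]\times[0,y_0]$.*

1. *If $x,y\le1-h$, then*

$$\widehat{\mathfrak C}(x,y)-\mathfrak C(x,y)=\frac1{nh^2}\sum_{i=1}^n\iint_{[-1,1]^2}\chi_i^*(x-uh,y-vh)\,\mathrm dK_{x,h}(u)\,\mathrm dK_{y,h}(v)+r_n(x,y),\tag{7}$$

*where, almost surely,*

$$\sup_{x,y}|r_n(x,y)|=\mathcal O(\rho_n+h^2)=\mathcal O\big(n^{-3/4}(\log n)^{3/4}h^{-2}+h^2\big).\tag{8}$$

2. *If $x\ge1-h$ or $y\ge1-h$, then (7) and (8) hold with the integrand replaced by*

$$\chi_i^*(x-uh,y-vh)-\chi_i^*(x-uh,1)\,\mathrm I(y-vh\le1)-\chi_i^*(1,y-vh)\,\mathrm I(x-uh\le1).\tag{9}$$

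3. *Suppose that $nh^6\to0$ and $nh^2/(\log n)^3\to\infty$. Let $(x_n,y_n)\to(x,y)$ in $[0,1]\times[0,y_0]$. Assume that $\overline G(F_2^{-1}(v))\to g_y$ as $v\to y$, and that $\int_{(z-1)/h}^{z/h}K_{z,h}^2$ tends to $\kappa_1$ along $z=x_n$ and to $\kappa_2$ along $z=y_n$. Then*

$$n^{1/2}h\big[\widehat{\mathfrak C}(x_n,y_n)-\mathfrak C(x_n,y_n)\big]\xrightarrow{d}N\big(0,\ \kappa_1\kappa_2\,\mathfrak C(x,y)/g_y\big).$$

*For finitely many such sequences with distinct limits, the convergence is joint and the covariance matrix is diagonal.*

**Remark 1**

1. Conditions (A1) and (A2) follow from the hypotheses of RB. Their bound has $(\log n)^{\alpha^*}$, $\alpha^*\ge1$, in place of $(\log n)^{3/4}$, and their normal limit requires $nh^4/(\log n)^{4\alpha^*}\to\infty$. The limit $g_y$ exists when $F_2$ has a positive density, as they assume. At a fixed interior point, $\kappa_1=\kappa_2=\int K^2$.
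2. RB print the integral in (4) with a minus sign. The plus sign is that of Stute (1996), and is confirmed by identity (12) below. Our proof uses the sign only through $\chi_i^*(1,1)=0$. Theorem 1 therefore also holds with the printed sign, except for part 2 when both $x\ge1-h$ and $y\ge1-h$.
3. RB do not state (A3), but their proof treats the supremum of $1/\overline G$ over the relevant range as a finite constant. Without a tail condition, the uniform bound (8) can fail for $y$ near 1. An example is given in the appendix.

Proposition 1 and Theorem 1 of RB play no part in our proof. For completeness, we show that the same tools recover them below $u_L$.

**Proposition 2** *Assume (A1) and let $\tau<u_L$. Almost surely and uniformly on $[0,\infty]\times[0,\tau]$:*

1. *$\widehat F-F$ changes by $\mathcal O(\varepsilon\ell^{1/2}+\varepsilon^2)$ between points at which $F_1$ and $F_2$ differ by at most $\ell$;*
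2. *$\widehat F-F=n^{-1}\sum_i\chi_i+\mathcal O(\varepsilon^{3/2})$.*

*Moreover, $\widehat{\mathbb C}-\mathbb C=\chi^*+\mathcal O(\varepsilon^{3/2})$ almost surely, uniformly on any closed rectangle in $(0,1)\times(0,F_2(\tau))$ near which $\mathbb C$ has bounded second derivatives.*

## Appendix: Proofs of main results

Choose $b\in(y_0,F_2(u_L))$ if $y_0<1$, and $b=1$ otherwise. Put $\tau=F_2^{-1}(b)$ and $\gamma=\overline G(\tau)>0$. The symbols $\lesssim$ and $\mathcal O$ denote bounds that hold almost surely for all large $n$, uniformly in the points and rectangles involved.

The model gives $\overline L=\overline F_2\overline G$, $\mathrm dL_0=\overline F_2\,\mathrm dG$, $\mathrm dL_1=\overline G\,\mathrm dF_2$, and $E\mu_n=\mathbb C$ on $[0,1]\times[0,b]$. By (A1), there are almost surely no ties. Also, no $X_i$, $Y_i$ or $Z_i$ falls in a closed interval on which its distribution function is constant, so we may pass freely to the uniform scale. We identify distribution functions with their measures, and write $L_n,L_{0n}$ for the empirical versions of $L,L_0$.

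We need three standard identities:

$$(1-\widehat F_2)(1-\widehat G)=\overline L_n,\tag{10}$$

$$m_{0i}(t)+m_{1i}(t)=1-\mathrm I(Z_i>t)/\overline L(t),\tag{11}$$

$$\overline F_2(t)\,m_{1i}(t)=w_i\,\mathrm I(Z_i\le t)-F_2(t)+\int_0^tm_{0i}\,\mathrm dF_2.\tag{12}$$

Both sides of (10) decrease by $1/n$ at an uncensored observation, and are multiplied by $1-1/k$ at a censored one with $k$ subjects at risk. Identity (11) follows from $\int_0^t\mathrm dL/\overline L^2=1/\overline L(t)-1$. For (12), the product rule gives

$$\mathrm d(\overline F_2m_{1i})=w_i\,\mathrm d\mathrm I(Z_i\le t)-\big[\mathrm I(Z_i>t)/\overline L+m_{1i}\big]\mathrm dF_2,$$

and the bracket equals $1-m_{0i}$ by (11). In particular, (12) shows that $\chi_i^*(1,1)=0$.

The first lemma is the classical grid argument, as in Bahadur (1966).

**Lemma 1** *Let $\nu_1,\nu_2,\dots$ be i.i.d. random positive measures on $[0,1]$ or $[0,1]^2$, of total mass at most a constant $A$. Suppose that the margins of $\nu=E\nu_1$ have bounded densities. Then, over all intervals or rectangles $R$,*

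$$\Big|\frac1n\sum_{i=1}^n\nu_i(R)-\nu(R)\Big|\lesssim\varepsilon\,\nu(R)^{1/2}+\varepsilon^2 .$$

*In particular, $n^{-1}\sum_i\nu_i(R)\lesssim\nu(R)+\varepsilon^2$.*

**Proof.** Consider an average of $n$ i.i.d. variables in $[0,A]$ with mean $p$. By Bernstein's inequality (Boucheron et al., 2013, Chapter 2), it differs from $p$ by more than $(2Ap\lambda/n)^{1/2}+A\lambda/n$ with probability at most $2e^{-\lambda}$. Take $\lambda=6\log n$. The Borel-Cantelli lemma then gives the bound for the $\mathcal O(n^4)$ rectangles with vertices on the grid of mesh $1/n$. Any other rectangle lies between two of these, the inner one possibly empty, whose $\nu$-measures differ by $\mathcal O(1/n)$. ■

Let $\widehat\mu$ be $\mu_n$ with each $w_i$ replaced by $\delta_i/(1-\widehat G(Z_i^-))$. Thus $\widehat\mu$ is $\widehat F$ on the uniform scale.

**Lemma 2** *For rectangles $R=J_1\times J_2\subset[0,1]\times[0,b]$,*

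$$|\widehat\mu(R)-\mu_n(R)|\lesssim\varepsilon\,|J_1|\,|J_2|^{1/2}+\varepsilon^2 .$$

*If $b=1$, then also $0\le1-\widehat F_2(\infty)\lesssim\varepsilon^2$.*

**Proof.** Let $\Delta=L_{0n}-L_0$. Apply Lemma 1 to the uniform variables $L(Z_i)$, with masses $1$ and with masses $1-\delta_i$. For $s\le t$ and $\overline L(s)\ge\varepsilon^2$, it gives

$$|\overline L_n(s)-\overline L(s)|+|\overline L_n(s^-)-\overline L(s)|+|\Delta(t)-\Delta(s)|\lesssim\varepsilon\,\overline L(s)^{1/2}.$$

Choose $t_n$ with $\overline L(t_n)=B\varepsilon^2$, where $B$ is a large constant. Let $t\le t_n\wedge\tau$ and $\theta=\varepsilon\overline L(t)^{-1/2}\le B^{-1/2}$. Since $1/k\le-\log(1-1/k)\le1/(k-1)$,

$$\int_0^t\frac{\mathrm dL_{0n}(s)}{\overline L_n(s^-)}\le-\log\big(1-\widehat G(t)\big)\le\int_0^t\frac{\mathrm dL_{0n}(s)}{\overline L_n(s)} .$$

Both bounds equal $(1+\mathcal O(\theta))\int_0^t\mathrm dL_{0n}/\overline L$. Now $\int_0^t\mathrm dL_0/\overline L=-\log\overline G(t)\le\log(1/\gamma)$, and

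$$\int_0^t\frac{\mathrm d\Delta}{\overline L}=\Delta(t)+\int_0^t\frac{\Delta(t)-\Delta(s)}{\overline L^2(s)}\,\mathrm dL(s)=\mathcal O(\theta).$$

Hence

$$\Big|\frac{\overline G(t)}{1-\widehat G(t)}-1\Big|\lesssim\varepsilon\,\overline L(t)^{-1/2}\lesssim\varepsilon\,\overline F_2(t)^{-1/2},\qquad t\le t_n\wedge\tau.\tag{13}$$

If $b<1$, then $t_n>\tau$ for large $n$. If $b=1$, the observations beyond $t_n$ have $\mu_n$-mass at most $\overline L_n(t_n)/\gamma\lesssim\varepsilon^2$. By (10) and (13), their $\widehat\mu$-mass is at most $1-\widehat F_2(t_n)\lesssim\varepsilon^2$. This also proves the last assertion.

The remaining observations satisfy $(1-V_i)^{-1/2}\le1/\varepsilon$. By (13) and Lemma 1, their contribution to $|\widehat\mu(R)-\mu_n(R)|$ is at most a constant times

$$\varepsilon\int_0^{1/\varepsilon}\mu_n\big(R\cap\{1-v<\lambda^{-2}\}\big)\,\mathrm d\lambda\lesssim\varepsilon\int_0^{1/\varepsilon}\big[|J_1|\min(|J_2|,\lambda^{-2})+\varepsilon^2\big]\mathrm d\lambda\le2\varepsilon|J_1||J_2|^{1/2}+\varepsilon^2 .\quad■$$

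**Proof of Proposition 1.**
We may assume $h\ge\varepsilon$, because the case $h=\varepsilon$ gives the bound $\mathcal O(\varepsilon^2)$ for all smaller rectangles. Call a random function $f$ *regular* if $f(0)=0$ and

$$|f(t)-f(s)|\lesssim\varepsilon|t-s|^{1/2}+\varepsilon^2 .$$

Such a function is $\mathcal O(\varepsilon)$, has jumps $\mathcal O(\varepsilon^2)$, and changes by $\mathcal O(\varepsilon h^{1/2})$ over intervals of length $\mathcal O(h)$. By Lemmas 1 and 2, the functions

$$\alpha_1(u)=\frac1n\sum_{i=1}^n\mathrm I(U_i\le u)-u,\qquad\alpha_2(v)=\widehat\mu(1,v)-v$$

are regular on $[0,1]$ and $[0,b]$, respectively. Write $R=J_1\times J_2=(u,u']\times(v,v']$.

*The estimator.* Let $q_k=F_k\circ\widehat F_k^{-1}$, so that $\widehat{\mathbb C}(s,t)=\widehat\mu(q_1(s),q_2(t))$. If $b<1$, then $\widehat F_2(\tau)>y_0$ for large $n$, so $q_2\le b$ on $[0,y_0]$. The jumps of $\alpha_k$ are $\mathcal O(\varepsilon^2)$, and so is $1-\widehat F_2(\infty)$ when $b=1$. Therefore $\widehat F_k(\widehat F_k^{-1}(s))=s+\mathcal O(\varepsilon^2)$, where $s\le y_0$ if $k=2$. Equivalently,

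$$q_k(s)-s=-\alpha_k(q_k(s))+\mathcal O(\varepsilon^2).\tag{14}$$

Thus $\widehat{\mathbb C}(R)=\widehat\mu(R')$ for a rectangle $R'$ whose vertices are within $\mathcal O(\varepsilon)$ of those of $R$. Its sides are then $\mathcal O(h)$, and a second use of (14) shows that their lengths differ from those of $R$ by $\mathcal O(\varepsilon h^{1/2})$. Now

$$\widehat{\mathbb C}(R)-\mu_n(R)=(\widehat\mu-\mu_n)(R')+\big[(\mu_n-\mathbb C)(R')-(\mu_n-\mathbb C)(R)\big]+\big[\mathbb C(R')-\mathbb C(R)\big].$$

The first term is $\mathcal O(\varepsilon h^{3/2}+\varepsilon^2)$ by Lemma 2. The second is $\mathcal O(\varepsilon^{3/2}h^{1/2}+\varepsilon^2)$ by Lemma 1, since $\mathrm I_{R'}-\mathrm I_R$ is a signed sum of indicators of four rectangles of area $\mathcal O(\varepsilon h)$. For the third, write

$$\mathbb C(R)=|J_1||J_2|\iint_{[0,1]^2}\mathfrak C\big(u+s|J_1|,v+t|J_2|\big)\,\mathrm ds\,\mathrm dt .$$

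Passing to $R'$ changes the area by $\mathcal O(\varepsilon h^{3/2})$ and the integral by $\mathcal O(\varepsilon)$. So the third term is $\mathcal O(\varepsilon h^{3/2})$, and the first half of (6) follows.

*The i.i.d. term.* Put $M_j=n^{-1}\sum_im_{ji}$ and

$$N(t)=\int_0^tM_0(F_2^{-1}(z))\,\mathrm dz,\qquad\beta(t)=(1-t)M_1(F_2^{-1}(t)).$$

By (4) and (5),

$$(\chi^*-\mu_n+\mathbb C)(s,t)=\int_0^t\partial_2\mathbb C(s,z)\,\mathrm dN(z)-\beta(t)\,\partial_2\mathbb C(s,t)-\alpha_1(s)\,\partial_1\mathbb C(s,t).\tag{15}$$

The two terms defining $m_{0i}$ express $m_{0i}\,\mathrm dF_2$ as a difference of two positive measures on $[0,\tau]$. Both have mean $(-\log\overline G)\,\mathrm dF_2\le\log(1/\gamma)\,\mathrm dF_2$. Their total masses are at most

$$\mathrm I(Z_i\le\tau)\frac{\overline F_2(Z_i)}{\overline L(Z_i)}\le\frac1\gamma\qquad\text{and}\qquad\int_0^\tau\frac{\overline F_2\,\mathrm dL_0}{\overline L^2}=\int_0^\tau\frac{\mathrm dG}{\overline G^2}\le\frac1\gamma .$$

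By Lemma 1, $N$ is regular on $[0,b]$. So is $\beta$, since $\beta(t)=\mu_n(1,t)-t+N(t)$ by (12).

Let $\psi(t)=\int_{J_1}\mathfrak C(s,t)\,\mathrm ds$, so that $|\psi|+|\psi'|\lesssim h$. The increments over $R$ of the first two terms of (15) are, up to sign,

$$\psi(v')[N(v')-N(v)]-\int_v^{v'}[N(t)-N(v)]\psi'(t)\,\mathrm dt$$

and

$$\psi(v')[\beta(v')-\beta(v)]+\beta(v)[\psi(v')-\psi(v)].$$

Both are $\mathcal O(\varepsilon h^{3/2})$ by regularity. The third term of (15) is handled like the second, with the coordinates exchanged. ■

**Proof of Theorem 1.**
For $h\le1/2$, the interval $T=[(x-1)/h,x/h]$ contains $[0,1]$ or $[-1,0]$. Hence $a_0a_2-a_1^2=\frac12\iint_{T^2}(s-t)^2K(s)K(t)\,\mathrm ds\,\mathrm dt$ is bounded away from zero, and the kernels $K_{x,h}$ have uniformly bounded variation. By (2), $\int_TK_{x,h}(u)\,\mathrm du=1$ and $\int_TuK_{x,h}(u)\,\mathrm du=0$.

Let $[s]$ be the point of $[0,1]$ nearest to $s$, and define

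$$Sf(x,y)=h^{-2}\iint_{[-1,1]^2}f\big([x-uh],[y-vh]\big)\,\mathrm dK_{x,h}(u)\,\mathrm dK_{y,h}(v).$$

The measure $\mathrm dK_{x,h}$ has total mass zero, so $S$ annihilates functions of one coordinate. We may therefore replace $f(s,t)$ by $f(s,t)-f(x,t)-f(s,y)+f(x,y)$, which gives

$$|Sf(x,y)|\lesssim h^{-2}\sup_R|f(R)|.\tag{16}$$

The supremum is over the rectangles in $[0,1]^2$ with a vertex at $(x,y)$ and sides at most $h$.

The atoms of $\widehat{\mathbb C}$ are the points $(\widehat F_1(X_i^-),\widehat F_2(Z_i^-))\in[0,1)^2$ with $\delta_i=1$, and $\widehat{\mathbb C}(s,t)$ is the mass of $[0,s)\times[0,t)$. Since $K_{x,h}((x-s)/h)=\int\mathrm I(s<x-uh)\,\mathrm dK_{x,h}(u)$, Fubini's theorem gives $\widehat{\mathfrak C}=S\widehat{\mathbb C}$. Likewise, $S\mathbb C$ is (3) with $\mathbb C$ in place of $\widehat{\mathbb C}$. Taylor's formula and the two moment identities then give $S\mathbb C=\mathfrak C+\mathcal O(h^2)$.

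Apply (16) and Proposition 1, after increasing $y_0$ slightly if $y_0<1$. We obtain

$$\widehat{\mathfrak C}-\mathfrak C=S(\mu_n-\mathbb C)+\mathcal O(\rho_n+h^2)=S\chi^*+\mathcal O(\rho_n+h^2).\tag{17}$$

The last two terms of $\rho_n$ are at most $\varepsilon^{3/2}h^{-2}$. The first, $\varepsilon h^{-1/2}$, is at most $\varepsilon^{3/2}h^{-2}$ if $h^3\le\varepsilon$, and at most $h^2$ otherwise. This gives the second bound in (8).

1. The function $\chi_i^*$ vanishes on both axes. So for $x,y\le1-h$, the i.i.d. term in (7) is exactly $S\chi^*(x,y)$.

2. Put $s=x-uh$ and $t=y-vh$. Since $\chi_i^*(1,1)=0$, expression (9) equals $\chi_i^*([s],[t])-\chi_i^*([s],1)-\chi_i^*(1,[t])$. Indeed, the two agree term by term if $s,t\le1$, and both vanish otherwise. The last two terms integrate to zero, so the i.i.d. term is again $S\chi^*(x,y)$.

3. The bandwidth conditions give

$$n^{1/2}h(\rho_n+h^2)=(h\log n)^{1/2}+\Big(\frac{\log^3n}{nh^2}\Big)^{1/4}+\Big(\frac{\log^2n}{nh^2}\Big)^{1/2}+(nh^6)^{1/2}\to0 .$$

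By (17), it suffices to consider $n^{1/2}hS(\mu_n-\mathbb C)(x_n,y_n)$. Almost surely, this equals $n^{-1/2}\sum_i(W_{ni}-EW_{ni})$, where

$$W_{ni}=\frac{w_i}h\,K_{x_n,h}\Big(\frac{x_n-U_i}h\Big)K_{y_n,h}\Big(\frac{y_n-V_i}h\Big).$$

We have $EW_{ni}=\mathcal O(h)$. For bounded $\varphi$ supported in $[0,1]\times[0,b]$,

$$E[w_i^2\varphi(U_i,V_i)]=\iint\varphi(s,t)\frac{\mathfrak C(s,t)}{\overline G(F_2^{-1}(t))}\,\mathrm ds\,\mathrm dt,$$

so $EW_{ni}^2\to\kappa_1\kappa_2\mathfrak C(x,y)/g_y$. Since $|W_{ni}|\lesssim1/h=o(n^{1/2})$, Lindeberg's condition holds and the normal limit follows. For distinct limit points the kernels eventually have disjoint supports, so the covariances are $\mathcal O(h^2)$. The Cramér-Wold device gives joint convergence. ■

This completes the proof of the main theorem. The two remaining arguments concern the complements in Section 2.

**Example for Remark 1.**
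Let $X,Y,C$ be independent, with $X$ and $Y$ uniform on $(0,1)$ and $\overline G(t)=(1-t)^5$. Take a smooth kernel, $h=n^{-1/5}$ and $(x,y)=(1/2,1-h)$. All the hypotheses stated in RB hold.

By (12), $\chi_i^*(u,v)=[\mathrm I(X_i\le u)-u][w_i\mathrm I(Z_i\le v)-v]$. With probability at least $1-n(2h)^6\to1$, no $Z_i$ exceeds $1-2h$. On that event, (16) and the regularity of $\alpha_1$ give $S\chi^*(x,y)=\mathcal O(\varepsilon h^{-1/2})\to0$.

The $\delta_i$ are Bernoulli$(1/6)$ and independent of the $Z_i$. So the value of $-\log(1-\widehat F_2)$ just before the largest observation is distributed as $\sum_{k=2}^n\delta_k\log\frac k{k-1}$. This sum has mean $\frac16\log n$ and bounded variance. As $h=o(n^{-1/6})$, all atoms of $\widehat{\mathbb C}$ lie below height $1-2h$ with probability tending to one, and then $\widehat{\mathfrak C}(x,y)=0$. Hence $r_n(x,y)\to-1$ in probability, whereas the bound in (8) tends to zero. ■

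**Proof of Proposition 2.**
Take $b=F_2(\tau)$. Neither Lemma 1 nor (13) uses (A2). Thus $e=\overline G/(1-\widehat G)-1$ is $\mathcal O(\varepsilon)$ on $[0,\tau]$, and $|\widehat\mu(R)-\mathbb C(R)|\lesssim\varepsilon\mathbb C(R)^{1/2}+\varepsilon^2$ for $R\subset[0,1]\times[0,b]$. Applied to strips, this proves part 1 and shows that $\alpha_2$ is regular.

Let $D=\widehat F_2-F_2-\overline F_2M_1$. By (10) and (11),

$$e=-\frac{\widehat F_2-F_2}{\overline F_2}+1-\frac{\overline L_n}{\overline L}+\mathcal O(\varepsilon^2)=M_0-\frac D{\overline F_2}+\mathcal O(\varepsilon^2).\tag{18}$$

Put $F_n(x,y)=\mu_n(F_1(x),F_2(y))$, so that $\mathrm d\widehat F=(1+e)\,\mathrm dF_n$. Following the blocking device of Lo & Singh (1986), cut $[0,\tau]$ into $\mathcal O(1/\varepsilon)$ intervals of $L$-measure at most $\varepsilon$. Each has $F_2$-measure $\mathcal O(\varepsilon)$. On each, $e$ is within $\mathcal O(\varepsilon^{3/2})$ of a constant of size $\mathcal O(\varepsilon)$, by the first equality in (18), part 1 and Lemma 1. Also, $F_n-F$ has bounded total variation and gives mass $\mathcal O(\varepsilon^{3/2})$ to any rectangle within one of the corresponding strips. Summing over the strips gives $\iint_{s\le x,\,t\le y}e(t)\,\mathrm d(F_n-F)=\mathcal O(\varepsilon^{3/2})$, so

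$$(\widehat F-F_n)(x,y)=\iint_{s\le x,\,t\le y}e(t)\,\mathrm dF(s,t)+\mathcal O(\varepsilon^{3/2}).\tag{19}$$

Setting $x=\infty$ and using (12) and (18), we get $D(y)=-\int_0^y(D/\overline F_2)\,\mathrm dF_2+\mathcal O(\varepsilon^{3/2})$. Gronwall's inequality gives $D=\mathcal O(\varepsilon^{3/2})$. Hence $e=M_0+\mathcal O(\varepsilon^{3/2})$, and (19) is part 2.

Finally, (14), regularity and the bound on $D$ give $q_1(u)-u=-\alpha_1(u)+\mathcal O(\varepsilon^{3/2})$ and $q_2(v)-v=-\beta(v)+\mathcal O(\varepsilon^{3/2})$. By part 1,

$$\widehat{\mathbb C}(u,v)=\mathbb C(q_1(u),q_2(v))+(\widehat\mu-\mathbb C)(u,v)+\mathcal O(\varepsilon^{3/2}).$$

Taylor's formula and part 2 give the last assertion. ■
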